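# Towards Joint Calibration of Multi-label Networks: The Exact Statistical Cost of a Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of joint label probabilities from finite data. Cheng and Vasconcelos proved that their Strictly Proper Asymmetric (SPA) loss is strictly proper. This guarantee concerns infinite data, and it gives joint probabilities only for independent labels. We remove both restrictions and treat all losses at once. Let $\chi$ be the largest ratio of the regret of a loss to the Kullback–Leibler (KL) divergence, divided by the smallest, with $\chi=\infty$ unless the smallest is positive. Suppose that the loss is used to choose among $e^{rn}$ classifier chains from $n$ examples, and that one chain is within KL divergence $\xi$ of the truth. We show that the expected Rényi error of order $\alpha\in(0,1)$ is at most $\chi(r+\xi)+\alpha r/(1-\alpha)$, for any number of labels and any dependence among them. For every loss, this is the exact worst case in the limit of many examples and labels. All SPA losses have finite $\chi$, whereas strict properness alone permits unbounded error. We also determine the polynomial cost, in the number of labels, of the probability margin in the asymmetric (ASY) loss. Finally, we construct a convex loss with the smallest $\chi$ compatible with the tails of SPA. At the published hyperparameters, it more than halves the worst-case error of order $1/2$.

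## 1. Introduction

The outputs of a multi-label network are often combined. An image search for "fork and apple, but no knife", for example, needs the probability of an event involving three tags. These networks are commonly trained with asymmetric losses, such as the focal loss [15] or the ASY loss [19], which discount the many easy negative tags. It is therefore important to know how the loss affects estimates of joint probabilities.

Cheng and Vasconcelos [5] studied this question through strict properness. They showed that the focal and ASY losses lack the property, derived a correction $\phi$ for their outputs, and proved that their SPA loss is strictly proper [5, Theorems 1–3]. They also noted two limitations. Strict properness gives no guarantee on a finite training set, and their analysis assumes conditionally independent labels. Losses for joint estimation were left to future work.

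For the log loss, or binary cross-entropy (BCE), both limitations can be removed. Maximum likelihood over $M$ sequential models, one of which is correct, has squared Hellinger error $O(\log M/n)$ whatever the length of the sequence [9, 25]. The argument uses the fact that the per-label losses add up to a negative log-likelihood, which is false for SPA. This leaves open which losses share the guarantee, and at what cost.

We answer both questions in terms of one number, the *condition number* $\chi$ of the loss. The contributions are as follows.

- An exact formula for the limiting worst-case joint error of every loss, with a matching finite-sample upper bound (Theorem 1). No properness, convexity or continuity is assumed. For SPA, this strengthens [5, Theorem 3] to a sharp finite-sample result under arbitrary label dependence (Corollary 1).
- Two-sided sample complexity bounds for each fixed number $T$ of labels (Theorem 2). They show that the corrected ASY loss pays a polynomial factor in $T$ exactly when its margin is positive (Corollary 2).
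- A convex loss with the tails of SPA and the optimal condition number (Theorem 3).
- A characterization of the losses that estimate all retrieval scores accurately, whatever the query length (Corollary 3).

## 2. Related Works

**Proper Losses.** Links and weight functions of binary proper losses are treated in [18], and Lemma 1 below is a form of that theory. Regret is compared with KL divergence in [17] and with norms in [1]. Finite-sample binary probability estimation is studied in [16]. The closest precursor of our criterion is due to Vovk [22]. For smooth binary losses, the reciprocals of our constants $K$ and $\kappa$ are his mixability and fundamentality constants. He shows that a smooth computable proper mixable loss defines the same algorithmically random sequences as the log loss if and only if $\kappa>0$. We show that $K/\kappa$ determines the exact statistical error of empirical risk minimization.

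**Sequential Models.** Probabilistic classifier chains [7] represent a joint label distribution by successive conditionals. Language models have been trained in this way with general proper losses [21]. Foster, Block and Misra [9] give length-independent guarantees for the log loss and show its advantage over other standard losses. Later work studies misspecification, measured in Hellinger distance [14, 20] or, as here, in KL divergence [24]. To our knowledge, neither a characterization of the losses with length-independent guarantees nor their exact constants were known.

**Information-theoretic Risk Bounds.** The case $\chi=1$ of our upper bound is classical [2, 25]. We use the exponential-moment method of those works, developed for general losses in [12]. The main new step is a matching lower bound for each individual loss. It uses Wald's likelihood-ratio stopping rule [23], Shannon's random covering argument [6], and a local-to-global principle familiar from incentive theory [4]. Theorem 2 uses a convexified modulus in the manner of [3], and the subadditivity of Hellinger distance [10, 13].

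## 3. Towards Calibrated Joint Probabilities

### 3.1. Preliminaries

**Notations.** Logarithms are natural and $\sigma(v)=1/(1+e^{-v})$. The symbols $\asymp,\lesssim,\gtrsim$ hide positive constants that depend only on the loss. For distributions on a finite set and $\alpha\in(0,1)$, let
$$H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}.$$
We use the standard inequalities $\mathrm{TV}^2\le H^2\le D_{1/2}\le\mathrm{KL}$, where TV is total variation distance (see [8, 11]).

An example consists of an input $\mathbf x$, drawn from a distribution $\mu$ with finite support $\mathcal X$, and labels $\mathbf y=(y^{(1)},\dots,y^{(T)})\in\mathcal A^T$. No bound depends on $|\mathcal X|$. For tags, $\mathcal A=\{-1,+1\}$. We allow any finite alphabet, which also covers losses that score groups of tags jointly. Let $\Delta$ be the set of strictly positive probability vectors on $\mathcal A$, identified with $(0,1)$ in the binary case.

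A *loss* is any function $\ell:\Delta\times\mathcal A\to\mathbb R$. Its *regret* is
$$d(p,q)=\sum_yp(y)\,[\ell(q,y)-\ell(p,y)].$$
The loss is *proper* if $d\ge0$, and *strictly proper* if $d(p,q)>0$ for all $p\ne q$. The log loss $-\log q(y)$ has regret $\mathrm{KL}(p\|q)$. Since $\Delta$ spans $\mathbb R^{\mathcal A}$, the regret vanishes identically only if $\ell(q,y)$ does not depend on $q$. We exclude such trivial losses throughout.

A *model* is a strictly positive conditional distribution $Q(\mathbf y|\mathbf x)$, identified with the joint law $\mu(\mathbf x)Q(\mathbf y|\mathbf x)$. Write $Q_t\in\Delta$ for its conditional law of $y^{(t)}$ given $\mathbf x$ and the earlier labels. Its *chain loss* is
$$L_Q(\mathbf x,\mathbf y)=\sum_{t=1}^T\ell(Q_t,y^{(t)}).$$
Given $n$ independent examples from a model $P$ and a finite class $\mathcal F$, the learner returns
$$\widehat Q\in\arg\min_{Q\in\mathcal F}\sum_{i=1}^nL_Q(\mathbf x_i,\mathbf y_i).$$
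Our results hold for every tie-breaking rule. A network with $W$ parameters of $B$ bits each gives $\log|\mathcal F|\le WB\log2$. The setting of [5] is the following special case, which we assume only where stated.

**Assumption 1.** *Under $P$ and under every $Q\in\mathcal F$, the labels are independent given $\mathbf x$.*

### 3.2. The Exact Cost of a Loss

**Definition 1.** *(Condition Number) Let*
$$\kappa=\inf_{p\ne q}\frac{d(p,q)}{\mathrm{KL}(p\|q)},\qquad K=\sup_{p\ne q}\frac{d(p,q)}{\mathrm{KL}(p\|q)}.$$
*The condition number of $\ell$ is $\chi=K/\kappa\in[1,\infty]$ if $\kappa>0$, and $\chi=\infty$ otherwise.*

Let $\mathcal E_\alpha(T,n,M,\xi)$ be the supremum of $\mathbb E\,D_\alpha(P\|\widehat Q)$ over all $\mathcal X,\mu,P,\mathcal F$ with $T$ labels such that $|\mathcal F|\le M$ and $\min_{Q\in\mathcal F}\mathrm{KL}(P\|Q)\le\xi$.

**Theorem 1.** *Let $\ell$ be any loss, $\alpha\in(0,1)$ and $\xi\ge0$.*

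*(a) If $\chi<\infty$, then for all $T,n,M$,*
$$\mathcal E_\alpha(T,n,M,\xi)\le\chi\xi+\Big(\chi+\frac\alpha{1-\alpha}\Big)\frac{\log M}n.\tag1$$

*(b) Whether or not $\chi$ is finite, for every $r>0$,*
$$\lim_{T\to\infty}\liminf_{n\to\infty}\mathcal E_\alpha(T,n,\lfloor e^{rn}\rfloor,\xi)=\chi(r+\xi)+\frac{\alpha r}{1-\alpha}.\tag2$$

*(c) If the supremum is restricted by Assumption 1, the limit in (2) is still at least $\alpha[\chi(r+\xi)+r]$.*

Thus a guarantee that is independent of $T$ and vanishes with $\log M/n$ exists if and only if $\chi<\infty$. Neither coefficient in (1) can be improved for any loss. At $\alpha=1/2$, label independence gains at most a factor of two. Moreover, $\chi=1$ only for a positive multiple of the log loss plus a function of $y$, because then $\ell(q,y)+\kappa\log q(y)$ has zero regret.

We next fix $T$. For a proper loss, define
$$\psi(t)=\inf\{\mathbb E\,d(p,q):\ \mathbb E\,H^2(p,q)\ge t\},$$
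where $(p,q)$ ranges over finitely supported random pairs in $\Delta^2$. Let $N(T,M,\varepsilon)$ be the least $n_0$ such that $\Pr[H^2(P,\widehat Q)>\varepsilon]\le1/2$ for all $n\ge n_0$ and all instances with $T$ labels, $P\in\mathcal F$ and $|\mathcal F|\le M$.

**Theorem 2.** *Let $\ell$ be proper with $K<\infty$. There are $\varepsilon_0>0$ and $M_0$, depending only on $\ell$, such that for all $T\ge1$, $M\ge M_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac{\log M}{T\,\psi(4\varepsilon/T)}\ \lesssim\ N(T,M,\varepsilon)\ \lesssim\ \frac{\log M}{T\,\psi(\varepsilon/(16T))},$$
*where $1/0=\infty$. The lower bound holds under Assumption 1. If $\chi<\infty$, then $N\asymp\varepsilon^{-1}\log M$.*

### 3.3. Multi-label Learning Losses

A binary composite loss is given by partial losses $\ell_{\pm1,\Psi}(v)$ of a real score $v$, together with an inverse link $\Psi^{-1}$ that converts scores to probabilities. Write $g^+=-\ell_{+1,\Psi}'$ and $g^-=\ell_{-1,\Psi}'$.

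**Lemma 1.** *Suppose that $g^\pm$ are positive and $C^1$ on an open interval, and that $u=\log(g^-/g^+)$ maps this interval onto $\mathbb R$ with $u'>0$. Use the inverse link $\eta=g^-/(g^++g^-)$, and regard $a=(g^++g^-)/u'$ as a function of $\eta$. Then*
$$d(p,q)=\int_p^q\frac{(s-p)\,a(s)}{s(1-s)}\,ds,\qquad\kappa=\inf a,\qquad K=\sup a.\tag3$$

The SPA loss has parameters $\zeta^\pm,k^\pm>0$ and $b^\pm\in\mathbb R$, and partial losses
$$\ell_{+1,\Psi}(v)=-\frac1{\zeta^+}\log\sigma\big(k^+(v-b^+)\big),\qquad\ell_{-1,\Psi}(v)=-\frac1{\zeta^-}\log\sigma\big(-k^-(v-b^-)\big).$$
Its inverse link is that of Lemma 1. (In [5, Eq. (17)] the sigmoid arguments are printed with the opposite signs, which would make the inverse link decreasing.) The published hyperparameters are $(\zeta^+,k^+,b^+,\zeta^-,k^-,b^-)=(1,1,0,5,3,1)$.

**Corollary 1.** *Every SPA loss has $\chi<\infty$, and hence satisfies the sharp bound (1). At the published hyperparameters, $4.6<\chi\le4.7$.*

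This contains the strict properness of SPA, since $d\ge\kappa\,\mathrm{KL}$ with $\kappa>0$. Strict properness does not imply $\chi<\infty$. The squared loss has $a=2\eta(1-\eta)$, so $\kappa=0$. The exponential loss has $a=\cosh v$, so $K=\infty$.

Now let $f_\gamma(x)=-x^\gamma\log(1-x)$. For $\gamma^\pm>0$ and a margin $m\in[0,1)$, the ASY loss of an output $z\in(m,1)$ is $f_{\gamma^+}(1-z)$ on positives and $f_{\gamma^-}(z-m)$ on negatives. The focal loss is the case $m=0$. With $z$ as the score, the inverse link of Lemma 1 is the correction $\phi$ of [5, Theorem 2].

**Corollary 2.** *The map $\phi$ is a bijection from $(m,1)$ onto $(0,1)$, and the corrected loss is strictly proper. If $m=0$, then $\chi<\infty$. If $m>0$, then $\chi=\infty$ and, in the range of Theorem 2,*
$$N(T,M,\varepsilon)\asymp\frac{T^\beta\log M}{\varepsilon^{1+\beta}},\qquad\beta=\frac1{\min(\gamma^+,\gamma^-)}.$$

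It is shown in [5, Theorem 2] that $\phi$ is a bijection of all of $[0,1]$ only when $m=0$. By Corollary 2, a positive margin nevertheless allows recovery of the posterior from infinite data. Its cost appears in the sample size.

### 3.4. An Optimally Conditioned Asymmetric Loss

The tails of SPA are described by its slopes $c^\pm=k^\pm/\zeta^\pm$ on hard examples and its decay rates $k^\pm$ on easy ones:
$$\begin{aligned}g^+\to c^+,\quad g^-&\asymp e^{k^-v}&&(v\to-\infty),\\ g^-\to c^-,\quad g^+&\asymp e^{-k^+v}&&(v\to+\infty).\end{aligned}\tag4$$
We keep these four numbers and minimize $\chi$.

**Theorem 3.** *Fix $c^\pm,k^\pm>0$, and let $a_0=c^+/k^-$ and $a_1=c^-/k^+$. Every loss as in Lemma 1 that satisfies (4) has $\chi\ge\max(a_0/a_1,a_1/a_0)$. Equality holds for*
$$\ell(\eta,+1)=\int_\eta^1\frac{a(s)}s\,ds,\qquad\ell(\eta,-1)=\int_0^\eta\frac{a(s)}{1-s}\,ds,\qquad a(s)=\frac{(1-s)/k^-+s/k^+}{(1-s)/c^++s/c^-},$$
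*with link $\Psi(\eta)=\frac1{k^-}\log\eta-\frac1{k^+}\log(1-\eta)$. This loss satisfies (4) and is convex in the score.*

At the published hyperparameters, $a(s)=(1+2s)/(3+2s)$, and the loss is
$$\begin{cases}\ell(\eta,+1)=-\frac13\log\eta-\frac23\log\frac{3+2\eta}5,\\[2pt]\ell(\eta,-1)=-\frac35\log(1-\eta)-\frac25\log\frac{3+2\eta}3.\end{cases}\tag5$$
It has $\chi=9/5$. At $\alpha=1/2$, its worst-case error (2) is $2.8r+1.8\xi$, whereas that of SPA exceeds $5.6r+4.6\xi$. Table 1 collects these results. All proofs for this section are in the Appendix.

| Loss | $\chi$ | Order of $N(T,M,\varepsilon)$ |
|---|---|---|
| BCE | $1$ | $\varepsilon^{-1}\log M$ |
| Focal $+\,\phi$ | finite | $\varepsilon^{-1}\log M$ |
| ASY $+\,\phi$, $m>0$ | $\infty$ | $T^\beta\varepsilon^{-1-\beta}\log M$ |
| SPA, published hyperparameters | in $(4.6,4.7]$ | $\varepsilon^{-1}\log M$ |
| Loss (5) | $1.8$ | $\varepsilon^{-1}\log M$ |

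Table 1. Five strictly proper losses and their guarantees for joint estimation.

## 4. Multi-label Image Retrieval

A query is a set $E\subseteq\mathcal A^T$, such as a conjunction of desired and undesired tags. Images are ranked by the estimated score $\widehat Q(E|\mathbf x)$. It was observed in [5] that score errors tend to accumulate with the length of the query. To treat all queries together, let
$$\mathrm{Err}=\mathbb E\sum_{\mathbf x}\mu(\mathbf x)\max_E\big|\widehat Q(E|\mathbf x)-P(E|\mathbf x)\big|^2.$$

**Corollary 3.** *If $\chi<\infty$, then $\mathrm{Err}\le\chi\xi+(1+\chi)\log M/n$ for all instances in Theorem 1(a). If $\chi=\infty$, then for all $r,\delta>0$ there is a $T$ such that, for all large $n$, some instance with $P\in\mathcal F$ and $|\mathcal F|\le e^{rn}$ satisfies Assumption 1 and has $\mathrm{Err}\ge1-\delta$.*

*Proof.* The maximum is a squared total variation distance, so $\mathrm{Err}\le\mathbb EH^2(P,\widehat Q)\le\mathbb ED_{1/2}(P\|\widehat Q)$, and (1) applies.

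Suppose $\chi=\infty$. For any prescribed $\rho$, Appendix B gives instances under Assumption 1 in which, with probability tending to one, $D_{1/2}(P(\cdot|\mathbf x)\|\widehat Q(\cdot|\mathbf x))\ge\rho$ for every $\mathbf x$. Now use $\mathrm{TV}(p,q)\ge1-\sum\sqrt{pq}=1-e^{-D_{1/2}(p\|q)/2}$. ∎

## 5. Conclusion

The condition number determines the worst-case cost of using a loss to estimate joint label probabilities. It is finite for SPA, infinite for ASY with a positive margin, and can be reduced without changing the tails of SPA. These results concern exact empirical minimization, and the lower bounds are worst cases over model classes. We have not analyzed the label pair regularizer of [5] or evaluated the loss (5) experimentally.

## Appendix

Throughout, write
$$S_Q=\sum_{i=1}^n(L_Q-L_P)(\mathbf x_i,\mathbf y_i),\qquad\mathrm{Reg}(P,Q)=\mathbb E_P[L_Q-L_P]=\mathbb E_P\sum_td(P_t,Q_t).$$
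The learner minimizes $S_Q$ over $\mathcal F$.

### A. Proof of Theorem 1(a)

For $\lambda>0$, let $\Lambda_Q=-\log\mathbb E_Pe^{-\lambda(L_Q-L_P)}$. Define the joint law $R=Pe^{\Lambda_Q-\lambda(L_Q-L_P)}$, with input marginal $R_X$. Then $\Lambda_Q=\mathrm{KL}(R\|P)+\lambda\mathbb E_R[L_Q-L_P]$. By the chain rule for KL divergence,
$$\Lambda_Q=\mathrm{KL}(R_X\|\mu)+\mathbb E_R\sum_t\big[\mathrm{KL}(R_t\|P_t)-\lambda d(R_t,P_t)+\lambda d(R_t,Q_t)\big].\tag6$$

Set $\Gamma=\chi+\alpha/(1-\alpha)$ and $\lambda=1/(\kappa\Gamma)$. The bracket in (6) is at least $(1-\lambda K)\mathrm{KL}(R_t\|P_t)+\lambda\kappa\,\mathrm{KL}(R_t\|Q_t)$. The coefficients
$$1-\lambda K=\frac{\alpha}{(1-\alpha)\Gamma},\qquad\lambda\kappa=\frac1\Gamma$$
have sum at most one. The chain rule and Jensen's inequality therefore give
$$\Lambda_Q\ge\frac{\alpha\mathrm{KL}(R\|P)+(1-\alpha)\mathrm{KL}(R\|Q)}{(1-\alpha)\Gamma}=\frac{-\mathbb E_R\log(P^\alpha Q^{1-\alpha}/R)}{(1-\alpha)\Gamma}\ge\frac{D_\alpha(P\|Q)}\Gamma.$$

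For each $Q$ we have $\mathbb Ee^{n\Lambda_Q-\lambda S_Q}=1$. Summing over $\mathcal F$ and using Jensen's inequality yields
$$n\,\mathbb E\Lambda_{\widehat Q}\le\log M+\lambda\,\mathbb ES_{\widehat Q}.$$
Choose $Q^*\in\mathcal F$ with $\mathrm{KL}(P\|Q^*)\le\xi$. Then $\mathbb ES_{\widehat Q}\le n\,\mathrm{Reg}(P,Q^*)\le nK\xi$. Since $\Gamma\lambda K=\chi$, (1) follows. ∎

### B. Proof of Theorem 1(b,c)

We construct models that overfit where the loss is most sensitive, and spend the resulting gain on errors where it is least sensitive. The first lemma shows that both extremes are approached locally.

**Lemma 2.** *Let $\ell$ be proper, $\kappa'>\kappa$ and $0<K'<K$. Some compact subset of $\Delta$ contains arbitrarily close pairs $p\ne q$, and triples $w$, $w_\pm=w\pm h$ with arbitrarily small $h\ne0$, such that*
$$d(p,q)\le\kappa'\,\mathrm{KL}(p\|q),\qquad\sum_\pm d(w_\pm,w)\ge K'\sum_\pm\mathrm{KL}(w_\pm\|w).\tag7$$

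*Proof.* Divide a segment in $\Delta$ into $J$ equal steps $p_0,\dots,p_J$. Telescoping $\ell(p_J,\cdot)-\ell(p_0,\cdot)$ and using $p_0=(i+1)p_i-ip_{i+1}$ gives
$$d(p_0,p_J)=\sum_{i=0}^{J-1}\big[(i+1)\,d(p_i,p_{i+1})+i\,d(p_{i+1},p_i)\big].\tag8$$
This holds for the regret of any loss, and hence for $d-c\,\mathrm{KL}$ with any constant $c$.

Choose endpoints at which $d-\kappa'\mathrm{KL}$ is negative. By (8), it is negative at some adjacent ordered pair, for every $J$. This proves the first claim.

Next choose endpoints at which $\tilde d=d-K'\mathrm{KL}$ is positive. For large $J$, the next equally spaced point $p_{J+1}$ lies in a fixed compact neighborhood of the segment in $\Delta$. Regrouping (8),
$$\sum_{i=1}^Ji\,\big[\tilde d(p_{i-1},p_i)+\tilde d(p_{i+1},p_i)\big]=\tilde d(p_0,p_J)+J\,\tilde d(p_{J+1},p_J).$$
By properness, the last term is at least $-JK'\,\mathrm{KL}(p_{J+1}\|p_J)=-O(1/J)$. Some bracket is therefore positive for every large $J$. ∎

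The second lemma uses label dependence to make the Rényi divergence large relative to the KL divergence.

**Lemma 3.** *Fix $\rho,\delta>0$ and a finite set of pairs $(p,q)$ in $\Delta^2$ with $p\ne q$ and $\max_y|\log(p(y)/q(y))|\le\delta$. Take a sequence $(p_t,q_t)_{t\le\tau}$ from this set. Define laws $V,W$ on $\mathcal A^\tau$ by using the conditionals $(p_t,q_t)$ until the accumulated log-likelihood ratio $\log(V/W)$ first reaches or exceeds $\rho$, and equal conditionals afterwards. For all large $\tau$, uniformly over the sequence,*
$$|\mathrm{KL}(V\|W)-\rho|\le\delta,\qquad D_\alpha(V\|W)\ge\rho-\delta,\qquad D_\alpha(W\|V)\ge\frac{\alpha(\rho-\delta)}{1-\alpha}.$$

*Proof.* The final log-likelihood ratio $Z$ is at most $\rho+\delta$, so the same holds for $\mathrm{KL}(V\|W)=\mathbb E_VZ$. For $\theta\in(0,1)$, let $\omega_\theta<1$ be the maximum of $\sum p^{1-\theta}q^\theta$ over the given pairs. Stopped paths have $Z\ge\rho$. All other paths use $(p_t,q_t)$ at every step. Hence, for large $\tau$,
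$$\sum V^{1-\theta}W^\theta=\mathbb E_Ve^{-\theta Z}\le e^{-\theta\rho}+\omega_\theta^\tau\le e^{-\theta(\rho-\delta)}.$$
The choices $\theta=1-\alpha$ and $\theta=\alpha$ give the two Rényi bounds. Jensen's inequality gives $\mathbb E_VZ\ge\rho-\delta$. ∎

**Reductions.** The quantity $\mathcal E_\alpha$ is nondecreasing in $T$, since we may append independent labels on which all models agree. So the limits in $T$ exist.

If $d(p,q)<0$ for some pair, take $P=p^{\otimes T}$ and $\mathcal F=\{P,q^{\otimes T}\}$. By the law of large numbers, the second model is chosen with probability tending to one. Its error is $TD_\alpha(p\|q)$, which proves (b) and (c) for improper losses.

Now let $\ell$ be proper, so that $\kappa\ge0$ and $K>0$. Fix a finite $\rho$ with $0<\rho<\chi(r+\xi)$. Choose $\kappa'>\kappa$ and $0<K'<K$ with $\kappa'\rho<K'(r+\xi)$. This is also possible when $\kappa=0$ or $K=\infty$. Take $\delta\in(0,r/4)$ small enough that
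$$\kappa'(\rho+\delta)-K'(r-4\delta)+\delta<K'(\xi-\delta).\tag9$$
Choose points as in Lemma 2, so close that the pairs $(p,q)$ and $(w_\pm,w)$ have all log-ratios bounded by $\delta$ in absolute value. We build three blocks of labels, whose lengths do not depend on $n$.

**Block 1: a cheap error.** Apply Lemma 3 to the pair $(p,q)$ with threshold $\rho$. Call a step *active* if the process has not yet stopped. The quantities $\mathrm{Reg}(V,W)$ and $\mathrm{KL}(V\|W)$ equal the expected number of active steps times $d(p,q)$ and $\mathrm{KL}(p\|q)$, respectively. Thus
$$\mathrm{Reg}(V,W)\le\kappa'(\rho+\delta),\qquad D_\alpha(V\|W)\ge\rho-\delta.\tag{10}$$

**Block 2: overfitting.** Let $U=w^{\otimes\tau}$. For $s\in\{+,-\}^\tau$, apply Lemma 3 to the pairs $(w_{s_t},w)$ with threshold $r-3\delta$, using $w$ after stopping. This gives a pair of laws $(V_s,U)$.

Let $s$ be uniform, and consider the joint law $\nu(s,\mathbf y)=2^{-\tau}V_s(\mathbf y)$. The earlier signs and labels determine whether step $t$ is active, and $s_t$ is independent of them. Since $(w_++w_-)/2=w$, the $\mathbf y$-marginal of $\nu$ is $U$. For the same reason, $\mathbb E_s\mathrm{Reg}(V_s,U)$ and $I=\mathbb E_s\mathrm{KL}(V_s\|U)$ equal the expected number of active steps times $\frac12\sum_\pm d(w_\pm,w)$ and $\frac12\sum_\pm\mathrm{KL}(w_\pm\|w)$, respectively. By (7) and Lemma 3,
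$$r-4\delta\le I\le r-2\delta,\qquad\mathbb E_s\mathrm{Reg}(V_s,U)\ge K'I,\qquad\min_sD_\alpha(U\|V_s)\ge\frac{\alpha(r-4\delta)}{1-\alpha}.\tag{11}$$

**Block 3: expensive misspecification.** By (7), some $w'\in\{w_+,w_-\}$ has $d(w',w)\ge K'\mathrm{KL}(w'\|w)$. Let $V'$ and $W'$ be the products of $\lfloor\xi/\mathrm{KL}(w'\|w)\rfloor$ copies of $w'$ and of $w$. This block may be empty. Since $\mathrm{KL}(w'\|w)\le\delta$,
$$\mathrm{KL}(V'\|W')\le\xi,\qquad\mathrm{Reg}(V',W')\ge K'(\xi-\delta).\tag{12}$$

**The instance.** Let $\mu$ be uniform on $n^3$ inputs, and let $M=\lfloor e^{rn}\rfloor$. For $1\le j<M$ and each input $\mathbf x$, draw a sign vector $s^j(\mathbf x)$ uniformly and independently. Define
$$P(\cdot|\mathbf x)=V\otimes U\otimes V',\qquad Q^0(\cdot|\mathbf x)=V\otimes U\otimes W',\qquad Q^j(\cdot|\mathbf x)=W\otimes V_{s^j(\mathbf x)}\otimes V',$$
and $\mathcal F=\{Q^0,\dots,Q^{M-1}\}$. Then $\mathrm{KL}(P\|Q^0)\le\xi$. Rényi divergence is additive over products, so for $j\ge1$ and every $\mathbf x$,
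$$D_\alpha\big(P(\cdot|\mathbf x)\,\|\,Q^j(\cdot|\mathbf x)\big)\ge\rho-\delta+\frac{\alpha(r-4\delta)}{1-\alpha}.\tag{13}$$
Averaging $\sum_{\mathbf y}P(\mathbf y|\mathbf x)^\alpha Q^j(\mathbf y|\mathbf x)^{1-\alpha}$ over $\mathbf x$ gives the same bound for $D_\alpha(P\|Q^j)$. It remains to show that $Q^0$ is not selected.

Let $Y_1,\dots,Y_n$ be the observed second blocks, which are independent with law $U$. Let $\mathcal T$ be the set of sequences $(s_i,Y_i)_{i\le n}$, where now each $s_i\in\{+,-\}^\tau$, such that
$$\sum_i\log\frac{V_{s_i}(Y_i)}{U(Y_i)}\le n(I+\delta),\qquad\sum_i(L_U-L_{V_{s_i}})(Y_i)\ge n(K'I-\delta).$$
By (11) and the law of large numbers, $\nu^{\otimes n}(\mathcal T)\to1$. Hence $\pi_n=\nu^{\otimes n}(\mathcal T\mid Y_1,\dots,Y_n)\to1$ in probability.

On $\mathcal T$, the conditional probability of a sign sequence given the $Y_i$ is at most $e^{n(I+\delta)}\le e^{n(r-\delta)}$ times its uniform probability. Given the $Y_i$, an independent uniform sign sequence therefore completes them to an element of $\mathcal T$ with probability at least $\pi_ne^{-n(r-\delta)}$.

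The training inputs are distinct with probability at least $1-1/n$. In that event the sequences $(s^j(\mathbf x_i))_{i\le n}$, for $1\le j<M$, are independent and uniform given the sample. The conditional probability that none of them gives an element of $\mathcal T$ is at most
$$\exp\big(-(M-1)\pi_ne^{-n(r-\delta)}\big),$$
which tends to zero in probability.

The contribution of Block 1 to $S_{Q^j}$ is the same for all $j\ge1$. Applying the law of large numbers to Blocks 1 and 3, and using (10)–(12), we obtain
$$\min_{j\ge1}\frac{S_{Q^j}}n\le\kappa'(\rho+\delta)-K'(r-4\delta)+\delta+o(1),\qquad\frac{S_{Q^0}}n\ge K'(\xi-\delta)-o(1)$$
with probability tending to one. By (9), $Q^0$ is then not a minimizer.

For each $n$, fix signs for which this event is at least as probable as on average. By (13), $\liminf_n\mathcal E_\alpha$ is at least the right side of (13). Let $\delta\downarrow0$ and $\rho\uparrow\chi(r+\xi)$. Together with (a), this proves (b).

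**Independent labels.** Omit the stopping rules. Give Block 1 the length $\lfloor\rho/\mathrm{KL}(p\|q)\rfloor$, and Block 2 the length $\lfloor(r-3\delta)/\iota\rfloor$, where $\iota=\frac12\sum_\pm\mathrm{KL}(w_\pm\|w)\le\delta$. Assumption 1 now holds. The bounds on the regrets and on $I$ in (10)–(12) remain valid, so the selection argument is unchanged.

By Taylor expansion, uniformly on compact subsets of $\Delta$, each of $\mathrm{KL}(p\|p+h)$, $\mathrm{KL}(p+h\|p)$ and $D_\alpha(p\|p+h)/\alpha$ equals
$$(1+O(\|h\|))\sum_y\frac{h(y)^2}{2p(y)}.$$
The compact set of Lemma 2 does not depend on $\delta$. Hence (13) holds with right side $\alpha(\rho+r)-o(1)$ as $\delta\downarrow0$. This proves (c). ∎

### C. Proof of Theorem 2

The next inequality is known up to its constant [10, 13]. We include a short proof.

**Lemma 4.** *For strictly positive laws $R,Q$ on a finite product of finite sets, with successive conditionals $R_t,Q_t$,*
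$$H^2(R,Q)\le4\,\mathbb E_R\sum_tH^2(R_t,Q_t).$$

*Proof.* For $z>0$ and a positive random variable $X$ of mean one,
$$\mathbb E\frac1{1+zX}-\frac1{1+z}=\mathbb E\frac{z^2(X-1)^2}{(1+z)^2(1+zX)}.\tag{14}$$
By Cauchy–Schwarz, $(1+\sqrt X)^2\le(1+1/z)(1+zX)$, so (14) is at most $\mathbb E(\sqrt X-1)^2$. Apply this conditionally to each step of the likelihood-ratio martingale $Q/R$ under $R$. Summing over the steps gives
$$\mathbb E_R\frac1{1+Q/R}-\frac12\le\mathbb E_R\sum_tH^2(R_t,Q_t).$$
By (14) with $z=1$ and $X=Q/R$, and since $(1+\sqrt X)^2\ge1+X$, the left side is at least $H^2(R,Q)/4$. ∎

Since the loss is nontrivial, there are $p^\circ,q^\circ,y^\circ$ with $g=\ell(p^\circ,y^\circ)-\ell(q^\circ,y^\circ)>0$. Mixing $(p^\circ,q^\circ)$ with a pair of equal points shows that $\psi(t)\le C_0t$ for small $t$ and a constant $C_0>0$. Also $\psi(t)\ge\kappa t$, because $\mathrm{KL}\ge H^2$. The last claim of the theorem therefore follows from the two bounds.

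**Upper bound.** Use (6) with $\lambda=1/(2K)$. Its bracket is at least $\frac12\mathrm{KL}(R_t\|P_t)+d(R_t,Q_t)/(2K)$. With $\bar h=\frac1T\mathbb E_R\sum_tH^2(R_t,Q_t)$, it follows that
$$H^2(R,P)\le2\Lambda_Q,\qquad H^2(R_X,\mu)\le\Lambda_Q,\qquad T\psi(\bar h)\le2K\Lambda_Q.$$
Apply the triangle inequality for $H$, and then Lemma 4 with $\mathbf x$ as the first coordinate:
$$H^2(P,Q)\le2H^2(R,P)+2H^2(R,Q)\le12\Lambda_Q+8T\bar h.$$
Since $\psi$ is nondecreasing and $\psi(t)\le C_0t$, every $Q$ with $H^2(P,Q)>\varepsilon$ satisfies
$$\Lambda_Q\ge\min\Big\{\frac\varepsilon{24},\ \frac{T\psi(\varepsilon/(16T))}{2K}\Big\}\gtrsim T\psi\Big(\frac\varepsilon{16T}\Big).$$
As $P\in\mathcal F$, such a model is selected only if $S_Q\le0$. By Markov's inequality this has probability at most $e^{-n\Lambda_Q}$. A union bound over $\mathcal F$ proves the upper bound.

**Lower bound.** Let $J=\lfloor\log_2M\rfloor$, $\pi=p^\circ(y^\circ)$ and $c=g\pi/100$. Fix $z$ with $T\psi(4\varepsilon/T)<z\le5C_0\varepsilon$. Choose a finitely supported random pair with
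$$\mathbb EH^2(p,q)\ge4\varepsilon/T,\qquad\mathbb E\,d(p,q)\le z/T.$$
Set $n=\lfloor cJ/z\rfloor$. If $\varepsilon_0\le1/2$ is small enough, then $n\ge2J$.

The input space has $J$ *rare* points, each of probability $1/n$. With the remaining probability, which is at least $1/2$, the input is a tuple $(p_t,q_t)_{t\le T}$ of independent copies of the random pair. In all models the labels are independent given the input.

- The truth $P$ uses $p_t$ on tuples and $p^\circ$ on rare points.
- For a set $A$ of rare points, $Q^A$ uses $q_t$ on tuples, $q^\circ$ for the first label at points of $A$, and $p^\circ$ otherwise.

Let $\mathcal F$ consist of $P$ and all $Q^A$ with $A\ne\emptyset$, so that $|\mathcal F|=2^J\le M$. The tuple inputs alone give
$$H^2(P,Q^A)\ge1-(1-2\varepsilon/T)^T\ge1-e^{-2\varepsilon}>\varepsilon.$$

Let $A^*$ be the set of rare points that occur exactly once in the sample, and do so with first label $y^\circ$. A given rare point belongs to $A^*$ with probability $\theta=\pi(1-1/n)^{n-1}\ge\pi/3$. Two given rare points both belong with probability
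$$\pi^2(1-1/n)(1-2/n)^{n-2}\le\theta^2\,\frac n{n-1}.$$
Thus $\mathrm{Var}|A^*|\le J\theta+(J\theta)^2/(n-1)\le2J\theta$. If $M_0$ is large, Chebyshev's inequality gives $|A^*|\ge\pi J/6$ with probability at least $7/8$.

Write $S=S_{Q^\emptyset}$, so that $S_{Q^{A^*}}=S-g|A^*|$ and $\mathbb ES\le nz\le cJ$. By (6) with $\lambda=1/K$, we have $\mathbb Ee^{-S/K}\le1$, and so $\mathbb E\max(-S,0)\le K$. Hence $\mathbb E\max(S,0)\le cJ+K\le2cJ$ if $M_0$ is large. By Markov's inequality, $S<16cJ<g\pi J/6$ with probability at least $7/8$.

With probability at least $3/4$, therefore, $A^*\ne\emptyset$ and $S_{Q^{A^*}}<0$. In that event $P$ is not selected, and the error exceeds $\varepsilon$. Thus $N\ge n+1>cJ/z$. Let $z\downarrow T\psi(4\varepsilon/T)$. ∎

### D. Proofs for Binary Losses

**Proof of Lemma 1.** The inverse link is $\eta=\sigma(u)$. It is a bijection onto $(0,1)$, with $\eta'=\eta(1-\eta)u'$. Consequently,
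$$\partial_\eta\ell(\eta,+1)=-\frac{a(\eta)}\eta,\qquad\partial_\eta\ell(\eta,-1)=\frac{a(\eta)}{1-\eta}.$$
Integration gives the formula for $d$. The KL divergence is the same integral with $a\equiv1$, so $d/\mathrm{KL}$ is a weighted average of $a$ between $p$ and $q$. This average tends to $a(p)$ as $q\to p$, which identifies $\kappa$ and $K$. ∎

**Proof of Corollary 1.** With $c^\pm=k^\pm/\zeta^\pm$,
$$g^+=c^+\sigma(-k^+(v-b^+)),\qquad g^-=c^-\sigma(k^-(v-b^-)),$$
$$u'=k^-\sigma(-k^-(v-b^-))+k^+\sigma(k^+(v-b^+)).$$
The function $u'$ is positive with positive limits at $\pm\infty$, so Lemma 1 applies. The function $a$ is positive and continuous, with limits $c^+/k^-$ and $c^-/k^+$. Hence $0<\kappa\le K<\infty$.

At the published hyperparameters, put $z=e^v$ and $c=e^3\in(20.08,20.09)$. Then
$$a=\frac{c+1.6z^3+0.6z^4}{3c+4cz+z^4}.$$
We have $a<0.152$ at $z=1.3$ and $a>0.701$ at $z=10$, so $\chi>4.6$.

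The tangent at $z=1.3$ to the convex function $1.6z^3+0.45z^4$ shows that
$$1.6z^3+0.45z^4\ge12.06z-10.89\ge0.6cz-0.55c\qquad(z>0),$$
which gives $a\ge0.15$. Also,
$$\max_{z>0}\,(1.6z^2-0.105z^3)=\frac{4(1.6)^3}{27(0.105)^2}<56<2.82c,$$
which gives $a\le0.705$. Hence $\chi\le4.7$. ∎

**Proof of Corollary 2.** The expansion $f_\gamma(x)=\sum_{j\ge1}x^{\gamma+j}/j$ shows that $f_\gamma',f_\gamma''>0$ on $(0,1)$. Differentiation gives the following asymptotics.

- As $x\downarrow0$: $f_\gamma'\sim(\gamma+1)x^\gamma$ and $f_\gamma''/f_\gamma'\sim\gamma/x$.
- As $x\uparrow1$: $f_\gamma'\sim1/(1-x)$ and $f_\gamma''/f_\gamma'\sim1/(1-x)$.

Here $g^+=f_{\gamma^+}'(1-z)$, $g^-=f_{\gamma^-}'(z-m)$, and
$$u'=\frac{f_{\gamma^-}''(z-m)}{f_{\gamma^-}'(z-m)}+\frac{f_{\gamma^+}''(1-z)}{f_{\gamma^+}'(1-z)}>0.$$
The asymptotics show that $u$ maps $(m,1)$ onto $\mathbb R$. Lemma 1 now gives the bijection and strict properness.

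If $m=0$, then $a$ tends to $1/(1+\gamma^-)$ and $1/(1+\gamma^+)$ at the two endpoints, so $\chi<\infty$.

If $m>0$, then $g^++g^-$ has finite positive limits at both endpoints. Near $z=m$ we have $a\asymp z-m$ and $\eta\asymp(z-m)^{\gamma^-}$. Near $z=1$ we have $a\asymp1-z$ and $1-\eta\asymp(1-z)^{\gamma^+}$. Therefore
$$a(\eta)\asymp\eta^{1/\gamma^-}(1-\eta)^{1/\gamma^+},$$
so $\kappa=0$ and $K<\infty$. By Theorem 2, it remains to show that $\psi(t)\asymp t^{1+\beta}$ for small $t$.

The pairs $(t,4t)$ and $(1-t,1-4t)$ have $H^2\ge t$. By (3), their regrets are $O(t^{1+1/\gamma^-})$ and $O(t^{1+1/\gamma^+})$. This proves $\psi(t)\lesssim t^{1+\beta}$.

For the reverse inequality, take any $p\ne q$. Let $\delta=|p-q|$, $\bar p=(p+q)/2$ and $\omega=\min(\bar p,1-\bar p)$, so that $\delta\le2\omega$. On the middle half of the interval between $p$ and $q$, we have $s(1-s)\asymp\omega$, $a(s)\gtrsim\omega^\beta$ and $|s-p|\ge\delta/4$. By (3), $d(p,q)\gtrsim\delta^2\omega^{\beta-1}$. On the other hand,
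$$H^2(p,q)\le\frac{\delta^2}{2\bar p}+\frac{\delta^2}{2(1-\bar p)}\le\frac{\delta^2}\omega\le4\omega.$$
Hence $d\gtrsim(H^2)^{1+\beta}$, and Jensen's inequality gives $\psi(t)\gtrsim t^{1+\beta}$. ∎

**Proof of Theorem 3.** Since $g^++g^-=au'$, Lemma 1 shows that
$$\frac{\int_0^v(g^++g^-)}{u(v)-u(0)}\in[\kappa,K]\qquad(v\ne0).$$
By (4), this ratio tends to $a_0$ as $v\to-\infty$ and to $a_1$ as $v\to+\infty$. This proves the lower bound on $\chi$.

For the stated loss, $\Psi$ is an increasing bijection from $(0,1)$ onto $\mathbb R$, with
$$\Psi'(\eta)=\frac{(1-\eta)/k^-+\eta/k^+}{\eta(1-\eta)}.$$
Differentiating the partial losses with respect to $v=\Psi(\eta)$ gives
$$g^+=\Big(\frac1{c^+}+\frac1{c^-}\,\frac\eta{1-\eta}\Big)^{-1},\qquad g^-=\Big(\frac1{c^-}+\frac1{c^+}\,\frac{1-\eta}\eta\Big)^{-1}.$$
Thus $g^+$ decreases and $g^-$ increases, so both partial losses are convex in $v$. We have $\eta\sim e^{k^-v}$ as $v\to-\infty$ and $1-\eta\sim e^{-k^+v}$ as $v\to+\infty$, which gives (4).

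Finally, $u=\log(\eta/(1-\eta))$, so Lemma 1 applies with the stated function $a$. This function is a ratio of positive affine functions on $[0,1]$, and is therefore monotone, with endpoint values $a_0$ and $a_1$. Hence $\chi=\max(a_0/a_1,a_1/a_0)$. ∎
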